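# Gaussian Two-Armed Bandit: The Price of Minimax Optimality at Distant Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gaussian two-armed bandit with horizon $N$, known positive (possibly unequal) variances, and a bounded difference $\Delta$ of the unknown expectations. For large $N$, the minimax strategy is unique up to the order of its first two actions, and its losses are of order $N^{1/2}$ at *every* parameter with $|\Delta|\ge N^{-1/2}$. We then determine how far these losses can be reduced. Let the minimax risk be exceeded by at most $\varepsilon N^{1/2}$, where $\varepsilon\le 1/N$ and $\ln(1/\varepsilon)=o(N^{1/2})$. Then the least losses that can be guaranteed at a fixed $\Delta\neq0$, uniformly in the common level of the expectations, are asymptotic to $2D\ln(1/\varepsilon)/|\Delta|$, where $D$ is the variance of the worse action. In particular, the Lai–Robbins bound can be attained in this uniform sense within $N^{-1/2}$ of the exact minimax risk, and the exponent $-1/2$ is best possible.

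## 1. INTRODUCTION

At each time $n=1,\dots,N$ one of two actions $y_n\in\{1,2\}$ is applied. Action $\ell$ yields a normally distributed income $\xi_n$ with unknown expectation $m_\ell$ and known variance $D_\ell>0$. A strategy $\sigma$ may use $N$, the whole history, and randomization. Put
$$\theta=(m_1,m_2),\qquad \Delta=m_1-m_2,\qquad m=(m_1+m_2)/2 .$$
Following Kolnogorov [1], we take the parameter set $\Theta=\{\theta:|\Delta|\le2C\}$ with a fixed $0<C<\infty$. The losses and the minimax risk are
$$L_N(\sigma,\theta)=N\max(m_1,m_2)-E_{\sigma,\theta}\sum_{n=1}^N\xi_n,\qquad R_N=\inf_\sigma\sup_\Theta L_N(\sigma,\theta).\tag{1.1}$$

Two standards of optimality are in use. The first is $R_N$, which is of order $N^{1/2}$ [2]. In [1] the minimax strategy is sought as a Bayesian one for the worst-case prior distribution, and a recursive equation for it is derived. The diffusion limit is treated in [3, 4].

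The second standard concerns a fixed parameter. Let $D(\Delta)$ be the variance of the worse action. Lai and Robbins [5] showed that if the losses are $o(N^a)$ for all $a>0$ and all $\theta$, then for $\Delta\ne0$ they are at least
$$(1+o(1))\,\frac{2D(\Delta)\ln N}{|\Delta|}.\tag{1.2}$$
Lai [6] combined this bound with asymptotic Bayesian optimality for smooth priors. Closest to our subject are the strategies of Ménard and Garivier [7] and Lattimore [8]. For equal variances, they attain (1.2) and have maximal losses within a constant *factor* of $R_N$.

It is natural to regard the two standards as governing separate domains, those of "close" and "distant" distributions. Indeed, [1] points out that losses of smaller order are available at distant distributions. Its computations for $N=50$ also show that the losses of the minimax strategy after the first two steps decay as $|\Delta|$ grows.

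We prove that, for large $N$, the order of these losses does not drop anywhere in $\Theta$. Every minimax strategy satisfies
$$L_N(\sigma,\theta)\ge cN^{1/2}\quad\text{whenever } N^{-1/2}\le|\Delta|\le2C,\tag{1.3}$$
where $c>0$ depends only on $D_1,D_2,C$.

We also find what it costs to remove this defect. Call a strategy *$\varepsilon$-minimax* if $\sup_\Theta L_N(\sigma,\theta)\le R_N+\varepsilon N^{1/2}$, and put $\bar L_N(\sigma,\Delta)=\sup_m L_N(\sigma,\theta)$. If $0<|\Delta|\le 2C$ is fixed, $\varepsilon\le1/N$, and $\ln(1/\varepsilon)=o(N^{1/2})$, then
$$\inf_{\sigma\ \varepsilon\text{-minimax}}\bar L_N(\sigma,\Delta)=(1+o(1))\,\frac{2D(\Delta)\ln(1/\varepsilon)}{|\Delta|}.\tag{1.4}$$
Thus, for two actions, the constant factor of [7, 8] can be replaced by the *additive* term $N^{-1/2}$. No smaller power of $N$ is possible if (1.2) is to be attained uniformly in $m$.

Optimization under a bound on the excess over the minimax risk goes back to Hodges and Lehmann [9]; for a normal mean, see Bickel [10]. A different obstruction to logarithmic losses, arising from a requirement of light tails, is given in [11].

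The main difficulty is that neither $R_N$ nor the worst-case prior is known explicitly. The computations in [1] assume a two-point prior. We make no such assumption and prove instead that the worst-case prior of $N^{1/2}\Delta$ has exponential tails uniformly in $N$.

The paper is organized as follows. Section 2 reduces the problem to invariant strategies and gives a recursive equation for the difference of risks. Section 3 constructs a strategy with a preliminary test. Section 4 studies the worst-case prior. Section 5 proves (1.3) and (1.4), and Section 6 concludes.

## 2. INVARIANT STRATEGIES AND THE DIFFERENCE OF RISKS

Throughout, $N\ge N_0(D_1,D_2,C)$. Constants depend only on $D_1,D_2,C$, and also on $\gamma$ when this is indicated. The constants $K$ and $K_\gamma$ may change from line to line. We write $x^\pm=\max(\pm x,0)$. To compare strategies, we let them read their incomes from the same two independent sequences, one for each action.

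Put $v=N^{1/2}\Delta$ and $v_N=2CN^{1/2}$. We often use the fact that
$$1/N\le4C^2/u^2\qquad\text{for }0<u\le v_N.\tag{2.1}$$
Suppose that action $\ell$ has been applied $n_\ell=Nt_\ell$ times, with average income $\bar X_\ell$. Define
$$I=(D_1/t_1+D_2/t_2)^{-1},\qquad S=N^{1/2}I\,(\bar X_1-\bar X_2),$$
with $I=S=0$ if $n_1n_2=0$. The statistic $S$ is proportional to the statistic $U$ of [1]. For $n_1,n_2\ge1$,
$$t_1=(D_1+D_2t_1/t_2)I,\qquad t_2=(D_2+D_1t_2/t_1)I.\tag{2.2}$$
We always have $I\le t_\ell/D_\ell$, and one step increases $I$ by at most $K/N$. Denote by $S_n,I_n$ the values after $n$ steps, and by $T_\ell$ the final value of $t_\ell$.

A strategy is *invariant* if it uses the incomes only through the differences $\xi_n-\xi_1$. The law $P_v$ of its actions and of these differences does not depend on $m$. Its normalized losses are
$$F(\sigma,v)=N^{-1/2}L_N(\sigma,\theta)=v^-E_vT_1+v^+E_vT_2 .$$

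Integrating the density of the incomes over $m$, we find that the likelihood ratio of $P_v$ to $P_0$ after $n$ steps is $\exp(vS_n-v^2I_n/2)$. Since this holds for all real $v$, the increment of $S$, given the past and the next action, is normal with mean $v(I_{n+1}-I_n)$ and variance $I_{n+1}-I_n$. Hence, on an enlarged probability space,
$$S_n=vI_n+W(I_n),$$
where $W$ is a standard Wiener process. We use the standard estimates, valid for $a,b,x>0$,
$$\Pr\Big(\sup_{I\le x}W(I)\ge a\Big)\le e^{-a^2/(2x)},\qquad \Pr\Big(\sup_{I\ge x}\frac{W(I)}{I}\ge b\Big)\le e^{-b^2x/2},$$
$$\Pr\Big(\sup_I\,(W(I)-bI)\ge a\Big)=e^{-2ab}.\tag{2.3}$$
For $a\ge0$, the last exit time $\tau(a,b)=\sup\{I:bI+W(I)\le a\}$ satisfies
$$E\tau(a,b)=a/b+1/b^2.\tag{2.4}$$

The first lemma is the usual reduction by invariance; cf. [1, Section 2].

**Lemma 1.** *For any strategy $\sigma$ and any $\alpha>0$ there is an invariant strategy $\sigma'$ such that $F(\sigma',v)\le N^{-1/2}\bar L_N(\sigma,\Delta)+\alpha$ for all $|v|\le v_N$.*

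*Put $r=N^{-1/2}R_N$. There exist an invariant strategy $\sigma^*$ and a probability measure $\rho$ on $[-v_N,v_N]$ such that*
$$F(\sigma^*,v)\le r\le\int F(\sigma,v')\,\rho(dv')\tag{2.5}$$
*for all $|v|\le v_N$ and all invariant $\sigma$. Moreover, $r\ge r_0$ for a constant $r_0>0$.*

**Proof.** For real $z$, let $\sigma_z$ be the invariant strategy that supplies $\sigma$ with the incomes $\xi_n-\xi_1+z$. Let $Y_z\in[0,v_N]$ be its value of $v^-T_1+v^+T_2$ at the level $m=0$. Adding $m$ to all incomes makes $\sigma$ act as $\sigma_z$ with $z=m+\xi_1$. Therefore,
$$N^{-1/2}\int_{-a}^aL_N(\sigma,\theta)\,dm=E\int\mathbf 1\{|z-\xi_1|\le a\}\,Y_z\,dz,\tag{2.6}$$
where the expectation is taken at $m=0$. The right-hand side differs from $\int_{-a}^aF(\sigma_z,v)\,dz$ by at most $2v_NE|\xi_1|$. Choosing $z$ uniformly on $[-a,a]$ with a large $a$ gives $\sigma'$.

Describe an invariant strategy by the products of its choice probabilities along each action sequence. These are bounded functions of the income differences. They are subject to linear normalization and nonanticipation constraints, so they form a convex weak-* compact set. The function $F$ is linear and continuous on this set, and continuous in $v$. The minimax theorem yields a saddle point, whose value is $r$ by the first assertion.

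Finally, the Kullback–Leibler divergence between $P_1$ and $P_{-1}$ is at most $2/(D_1+D_2)$. The Bretagnolle–Huber inequality gives $F(\sigma,1)+F(\sigma,-1)\ge\frac12e^{-2/(D_1+D_2)}$. △

Fix such a pair $\sigma^*,\rho$, and call $\rho$ the *worst-case prior*. Since $F(\sigma,v)\le|v|$, it follows from (2.5) that
$$F(\sigma^*,v)=r\quad\text{and}\quad|v|\ge r\qquad\text{for $\rho$-almost all }v.\tag{2.7}$$

Now let $\mu$ be any finite measure on $[-v_N,v_N]$. Let $B(\mu)$ be the infimum of $\int F(\sigma,v)\mu(dv)$ over invariant strategies, and put
$$G_1(s,I)=\int v^-e^{vs-v^2I/2}\mu(dv),\qquad G_2(s,I)=\int v^+e^{vs-v^2I/2}\mu(dv).$$
Then $\int F\,d\mu=N^{-1}E_0\sum_{n<N}G_{y_{n+1}}(S_n,I_n)$.

On functions of the state $(n_1,n_2,s)$, $s\in\mathbb R$, let $\Pi_\ell$ be the transition operator of action $\ell$ under $P_0$. It increases $n_\ell$ by one and convolves in $s$ with the centered normal law whose variance is the increment of $I$. The operators $\Pi_1,\Pi_2$ commute and leave $G_1,G_2$ unchanged. Dynamic programming gives $B(\mu)=V(0,0,0)/N$, where $V=0$ for $n_1+n_2=N$ and otherwise
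$$V=\min(Q_1,Q_2),\qquad Q_\ell=G_\ell+\Pi_\ell V.$$

Put $A=Q_2-Q_1$, so that action 1 is preferable when $A>0$. The recursion below is the analog of one used by Berry [12] for the Bernoulli bandit.

**Lemma 2.** *We have $A=G_2-G_1$ for $n_1+n_2=N-1$, and*
$$A=\Pi_1A^+-\Pi_2A^-\qquad\text{for }n_1+n_2<N-1.\tag{2.8}$$
*The function $A$ is nondecreasing in $s$, and $A^-\le G_1$, $A^+\le G_2$. For every invariant strategy,*
$$\int F(\sigma,v)\mu(dv)-B(\mu)=\frac1N\,E_0\sum_{n=0}^{N-1}\Big(A_n^-\mathbf 1\{y_{n+1}=1\}+A_n^+\mathbf 1\{y_{n+1}=2\}\Big),\tag{2.9}$$
*where $A_n$ is the value of $A$ at the state reached after $n$ steps.*

**Proof.** Substituting $V=Q_2-A^+$ into $Q_1$ and $V=Q_1-A^-$ into $Q_2$, we obtain
$$Q_1=G_1+G_2+\Pi_1\Pi_2V-\Pi_1A^+,\qquad Q_2=G_1+G_2+\Pi_2\Pi_1V-\Pi_2A^-.$$
This proves (2.8). The function $G_2-G_1$ is nondecreasing in $s$, so monotonicity and the two bounds follow by backward induction. The $n$th summand in (2.9) equals $Q_{y_{n+1}}-V$, and the terms containing $V$ telescope in expectation. △

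## 3. A STRATEGY WITH A PRELIMINARY TEST

We precede $\sigma^*$ by a short test that detects a large $|v|$. Its boundary is of the kind used in [6]. As in [13], the leading action is sampled much more often than the other one, which gives the sharp constant. Let $T^*$ be the fraction of the horizon that $\sigma^*$ spends on the worse action.

**Lemma 3.** *For each $\gamma\in(0,1)$ there is a constant $K_\gamma$ with the following property. Let $3\le u\le v_N$, $\lambda\ge2\ln u$, and $t_*=K_\gamma\lambda/u^2\le1/2$. Put $\lambda(v)=\max(\lambda,2\ln|v|)$. Then some invariant strategy $\sigma$ satisfies*
$$F(\sigma,v)\le\frac{2(1+\gamma)^2D(\Delta)\lambda(v)+K_\gamma}{|v|}\qquad\text{for }u\le|v|\le v_N,\tag{3.1}$$
$$F(\sigma,v)\le r+|v|\big(t_*P_v(T^*<t_*)+K_\gamma e^{-\lambda}\big)\qquad\text{for }0<|v|<u.\tag{3.2}$$

**Proof.** Take an integer $k\ge\gamma^{-1}\max(D_1/D_2,D_2/D_1)$ and put
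$$\beta(I)=(1+\gamma)\max(\lambda,\ln(1/I)),\qquad h(I)=(2I\beta(I))^{1/2},\qquad I_*=32\lambda/u^2.$$
Apply each action once. After that, call action 1 the leader if $S>0$, and action 2 otherwise. Apply the leader if its count is less than $k$ times the other count; otherwise apply the other action.

The test stops as soon as $|S|\ge h(I)$ or $I\ge I_*$. If $|S|\ge h(I)$, the leader is *selected* and applied until the end. Otherwise the test is *undecided*. In that case we run $\sigma^*$ from its beginning until our horizon ends, giving it the stored incomes of each action before drawing new ones.

During the test $1/k\le n_1/n_2\le k$. By (2.1) and (2.2), the fractions $\nu_1,\nu_2$ of the horizon used by the test, and its final value of $I$, are at most $t_*$ for a suitable $K_\gamma$. Assume that $v>0$; the other case is symmetric.

First we estimate the probability of selecting action 2. Put $q=(1+\gamma)/(1+\gamma/2)$ and $x=q^{-j}$, $j=0,1,\dots$. For $x/q<I\le x$ we have $h(I)+vI\ge(2x\beta(x)/q)^{1/2}+vx/q$. By (2.3), the probability that $vI+W(I)\le-h(I)$ somewhere on this interval is at most
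$$\exp\{-(1+\gamma/2)\max(\lambda,\ln(1/x))-v^2x/4\}\le x^{\gamma/2}\min(e^{-\lambda},xe^{-v^2x/4})\le2x^{\gamma/2}e^{-\lambda(v)}.$$
Summing over $j$, we see that a wrong selection has probability at most $K_\gamma e^{-\lambda(v)}$. In its absence, $T_2\le\max(\nu_2,T^*)$. This proves (3.2).

Now let $v\ge u$ and $b=(1+\gamma)\lambda(v)$. For $I\ge v^{-2}$,
$$h(I)\le(2bI)^{1/2}\le b/v+vI/2.\tag{3.3}$$
Since $\lambda(v)/v^2\le\lambda/u^2$, the right-hand side is at most $3vI/4$ for $I\ge I_*$. Thus the test is undecided with probability at most $e^{-v^2I_*/32}\le e^{-\lambda(v)}$. Wrong and undecided outcomes together contribute at most $K_\gamma/v$ to $F$.

Consider the state just before the last application of action 2 in the test. Unless this is its first application, there are two possibilities.

- If $S\le0$, then $I\le\tau(0,v)$ and $n_2\le kn_1$.
- If $S>0$, then $n_1=kn_2$ and $S<h(I)$. By (3.3), $I\le v^{-2}+\tau(b/v,v/2)$.

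Hence (2.2) and (2.4) give
$$E_v\nu_2\le\frac1N+\frac{D_2+kD_1}{v^2}+(1+\gamma)D_2\,\frac{2b+5}{v^2}.$$
Together with (2.1), this proves (3.1). △

## 4. TAILS OF THE WORST-CASE PRIOR DISTRIBUTION

We start with a polynomial estimate of the tails. We also show that applying one action all the time falls short of Bayesian optimality by a fixed margin.

**Lemma 4.** *There are positive constants $H,K,\kappa$ such that*
$$\int|v|\,\rho(dv)\le H,\qquad\rho(|v|\ge u)\le Ku^{-2}\ln u\quad(u\ge3),\tag{4.1}$$
$$\int v^-\rho(dv)\ge r+7\kappa,\qquad\int v^+\rho(dv)\ge r+7\kappa.\tag{4.2}$$

**Proof.** Let $H_N=\int|v|\rho(dv)$. Apply Lemma 3 with $\gamma=1/2$ and $\lambda=2\ln u$, where $u\le v_N$ exceeds a large constant. The resulting strategy has $F\le r/2$ for $|v|\ge u$, and $F\le r+K|v|u^{-2}\ln u$ for $|v|<u$. By (2.5),
$$\rho(|v|\ge u)\le KH_Nu^{-2}\ln u.$$
For $u>v_N$ this is trivial. Integration gives $H_N\le u_1+H_N/2$ for a large constant $u_1$, and (4.1) follows.

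Applying (2.5) to the strategy that always uses action 2, we get $\int v^+\rho(dv)\ge r\ge r_0$. In view of (4.1), this implies $\rho(v>0)\ge p_0$ for a constant $p_0>0$.

Consider the following strategy. Apply each action $tN$ times, so that $I=t/(D_1+D_2)$. If $S\ge0$, use action 1 until the end; otherwise run $\sigma^*$ on new incomes. Let $\Phi$ be the standard normal distribution function. The normalized losses are at most
$$|v|t+\Phi(-vI^{1/2})\,r+\Phi(vI^{1/2})\,v^-=|v|t+\frac{r+v^-}{2}-\Big(\Phi(vI^{1/2})-\frac12\Big)(r-v^-).$$
By (2.7), the last product is nonnegative for $\rho$-almost all $v$ of either sign. Therefore, (2.5) yields
$$\int v^-\rho(dv)-r\ge2r_0p_0\Big(\Phi(r_0I^{1/2})-\frac12\Big)-2Ht.$$
The first term on the right is of order $t^{1/2}$. Choose $t$ between a sufficiently small constant and twice that constant, with $tN$ an integer. This proves the first inequality in (4.2), and the second is symmetric. △

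Fix a constant $u_0$ with $\int_{|v|\ge u_0}|v|\rho(dv)\le\kappa$, and put
$$\Psi(c)=\int|v|\,(e^{c|v|}-1)\,\rho(dv).$$
The next lemma shows that it is costly to abandon an action early while $S$ is small.

**Lemma 5.** *There is a constant $\eta>0$ with the following property. Let $0<c\le1$ and $\Psi(c)\le\kappa$. Compute $A$ for the restriction $\mu$ of $\rho$ to $\{|v|<u\}$, where $u_0\le u\le\infty$. Then for every fixed sequence $y_1,\dots,y_N$ that contains action 2 at most $\eta c^2N$ times,*
$$\frac1N\sum_{\substack{\eta c^2N\le n<N\\ y_{n+1}=1}}A^-(n_1,n_2,7c/8)\ge\kappa,\tag{4.3}$$
*where $n_1,n_2$ are the counts after $n$ steps. The same holds with the actions interchanged and with summands $A^+(n_1,n_2,-7c/8)$.*

**Proof.** Replacing $\mu$ by $\mu_c(dv)=e^{cv}\mu(dv)$ replaces the argument $s$ of $G_1,G_2,A$ by $s+c$. Using $\sigma^*$, we get
$$B(\mu_c)\le r+\Psi(c)\le r+\kappa.$$
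Truncation and the factor $e^{cv}$ each reduce $\int v^-d\rho$ by at most $\kappa$, so $r+5\kappa\le G_1(c,0)\le H$.

Apply (2.9) to $\mu_c$ and the fixed sequence, whose integrated losses are $T_1G_1(c,0)+T_2G_2(c,0)$. By Lemma 2, the steps with action 2 contribute at most $T_2G_2(c,0)$ to the right-hand side. The steps with action 1 and $n<\eta c^2N$ contribute at most $(\eta+1/N)H$. Summing over the same $n$ as in (4.3), we obtain
$$\frac1N\sum E_0A^-(n_1,n_2,c+S_n)\ge4\kappa-(2\eta+1/N)H.\tag{4.4}$$

If $S_n\ge-c/8$, the integrand is at most $A^-(n_1,n_2,7c/8)$. The complementary event contributes at most
$$E_0\big[G_1(c+S_n,I_n);\,S_n<-c/8\big]\le\int v^-P_v(S_n<-c/8)\,\rho(dv)\le\kappa+8H\Big(\frac{u_0\eta}{D_2}+\Big(\frac{\eta}{D_2}\Big)^{1/2}\Big).$$
Here we used $I_n\le\eta c^2/D_2$ and, for $|v|<u_0$, Markov's inequality. For small $\eta$ and large $N$, this bound is at most $2\kappa$, while the right-hand side of (4.4) is at least $3\kappa$. △

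So far, the admissible values of $c$ could tend to zero as $N$ grows. We now exclude this by showing that a small admissible $c$ forces tails much lighter than $e^{-c|v|}$.

**Theorem 1.** *There is a constant $c_0\in(0,1]$ such that, for all $N\ge N_0$, the worst-case prior satisfies $\Psi(c_0)\le\kappa$. In particular,*
$$\int e^{c_0|v|}\rho(dv)\le1+\kappa/r_0 .$$

**Proof.** Let $c$ be the largest number in $(0,1]$ with $\Psi(c)\le\kappa$. Suppose that $c$ is less than a sufficiently small constant, so that $\Psi(c)=\kappa$. Put $u_c=0.8\,c^{-1}\ln(1/c)$; then $u_c\ge u_0$. We claim that
$$\rho(|v|\ge u)\le Ke^{-4cu}\qquad\text{for }u\ge u_c.\tag{4.5}$$
We may assume that $u\le v_N$. Let $\mu$ be the restriction of $\rho$ to $\{|v|<u\}$. Put $I_*=64c/u$ and $k=\lceil2^{17}\max(D_1/D_2,D_2/D_1)\rceil$.

*A comparison strategy.* The first stage of the strategy $\sigma$ lasts while $I<I_*$ and $|S|<32c$. During this stage, the first applicable rule below is used.

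1. If $n_2\ge kn_1$ and $S$ has never been below $-3c/4$, action 1 is *forced*.
2. If $n_1\ge kn_2$ and $S$ has never been above $3c/4$, action 2 is *forced*.
3. Otherwise a Bayesian action for $\mu$ is applied.

If the stage ends with $|S|\ge32c$, the leader is selected and applied until the end. Otherwise Bayesian actions for $\mu$ are applied until the end.

During the first stage, $n_2\le kn_1$ as long as $S$ has not been below $-3c/4$. Likewise, $n_1\le\max(1,kn_2)$ as long as $S$ has not been above $3c/4$.

*Losses on $|v|<u$.* Only forced steps and steps after a selection contribute to (2.9). Suppose that action 1 is forced at a state $(n_1,n_2,s)$, so that $s\ge-3c/4$. By (2.1), (2.2), and the bounds on the counts,
$$t_1+t_2\le KI_*+1/N\le Kc^2/\ln(1/c)\le\eta c^2 .$$
Apply Lemma 5 to a sequence that passes through $(n_1,n_2)$ and then uses only action 2. It gives some $n_2'\ge n_2$ such that $A(n_1,n_2',s')>0$ for all $s'\ge-7c/8$.

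Let $S',I'$ be the statistics after $n_2'-n_2$ further applications of action 2. Since $A^-\le\Pi_2A^-$ by (2.8), and $A^-\le G_1$,
$$A^-(n_1,n_2,s)\le E_0\big[G_1(S',I');\,S'<-7c/8\big]\le\int v^-e^{vs-v^2I/2}P_v(S'-s<-c/8)\,\mu(dv).$$
Under $P_v$, the increment $S'-s$ is normal with mean $vJ$ and variance $J=I'-I$. If $n_1=0$, then $J=0$. Otherwise (2.2) gives
$$J\le\frac{t_1}{D_1}-I=\frac{D_2t_1}{D_1t_2}\,I\le\frac{c}{2048\,u}.$$
For $|v|<u$ the probability in the integral is thus at most $\exp\{-(c/16)^2/(2J)\}\le e^{-4cu}$. Hence $A^-\le e^{-4cu}G_1$ at this state. Similarly, $A^+\le e^{-4cu}G_2$ when action 2 is forced. All forced steps together contribute at most $He^{-4cu}$ to (2.9).

By (2.1), the first stage ends with $I\le2I_*$ when $c$ is small. For every $v\ne0$, the worse action is therefore selected with probability at most $\exp\{-(32c)^2/(4I_*)\}=e^{-4cu}$. Since $A^-\le G_1$ and $A^+\le G_2$, the steps after a selection contribute at most $He^{-4cu}$. Finally, $B(\mu)\le r\rho(|v|<u)$ by (2.5). Thus
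$$\int_{|v|<u}F(\sigma,v)\rho(dv)\le r\rho(|v|<u)+2He^{-4cu}.\tag{4.6}$$

*Losses on $|v|\ge u$.* Let $v\ge u$; negative values are treated in the same way. By (2.3), outside an event of probability at most $e^{-3cv/2}+e^{-8cv}$, the path $vI+W(I)$ stays above $-3c/4$ and is at least $vI/2\ge32c$ for all $I\ge I_*$.

On such a path, action 2 is applied only during the first stage, where $n_2\le kn_1$ and $I\le\tau(32c,v)$. By (2.1), (2.2), and (2.4),
$$F(\sigma,v)\le K(c+1/v)+2ve^{-3cv/2}\le K(c+1/u_c)+2u_cc^{1.2}.$$
This is at most $r/2$ for small $c$. Combining it with (4.6) and (2.5), we get $\frac r2\rho(|v|\ge u)\le2He^{-4cu}$, which proves (4.5).

*The contradiction.* The derivative of $u(e^{cu}-1)$ is at most $2cue^{cu}$. Use (4.1) for $u<u_c$, where $e^{cu}\le c^{-0.8}$, and (4.5) for $u\ge u_c$. This gives
$$\Psi(c)\le\int_0^\infty2cue^{cu}\rho(|v|\ge u)\,du\le Kc^{0.2}\ln^2(1/c)+K\int_{u_c}^\infty e^{-2cu}du\le Kc^{0.2}\ln^2(1/c)+Kc^{0.6}.$$
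For small $c$ this contradicts $\Psi(c)=\kappa$. The last assertion of the theorem follows from (2.7). △

## 5. LOSSES AT DISTANT DISTRIBUTIONS

From now on, $A$ is computed for $\mu=\rho$. Put $s_0=7c_0/8$ and $t_0=\eta c_0^2$.

**Lemma 6.** *For an invariant $\varepsilon$-minimax strategy, $\varepsilon\ge0$, each of the events*
$$\mathcal E_2=\{T_2\le t_0,\ \max_nS_n\le s_0\},\qquad\mathcal E_1=\{T_1\le t_0,\ \min_nS_n\ge-s_0\}$$
*has $P_0$-probability at most $\varepsilon/\kappa$.*

**Proof.** The left-hand side of (2.9) is at most $\varepsilon$. By Theorem 1, Lemma 5 applies with $c=c_0$ and $u=\infty$. Since $A$ is monotone in $s$, the sum in (2.9) is at least $\kappa N$ on either event. △

**Theorem 2.** *For each $\gamma\in(0,1)$ there are positive constants $c_\gamma,\varepsilon_\gamma,K_\gamma$ such that the following holds for $N\ge N_0$ and $0<\varepsilon\le\varepsilon_\gamma$.*

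(a) *Every $\varepsilon$-minimax strategy satisfies, for all $N^{-1/2}\le|\Delta|\le2C$,*
$$\bar L_N(\sigma,\Delta)\ge\min\Big\{c_\gamma N^{1/2},\ (1-\gamma)\frac{2D(\Delta)\ln(1/\varepsilon)}{|\Delta|}\Big\}.\tag{5.1}$$

(b) *There is an invariant $\varepsilon$-minimax strategy such that, for all $K_\gamma N^{-1/2}\ln(1/\varepsilon)\le|\Delta|\le2C$,*
$$\bar L_N(\sigma,\Delta)\le(1+\gamma)\frac{2D(\Delta)\max\{\ln(1/\varepsilon),\ln(N\Delta^2)\}}{|\Delta|}.\tag{5.2}$$

**Proof.** (a) By Lemma 1 with $\alpha\to0$, it suffices to treat invariant strategies. Let $v\ge1$, the case $v\le-1$ being symmetric. Suppose that $f=F(\sigma,v)<c_\gamma\le1$. Then $E_vT_2=f/v$ and $E_vI_N\le f/(vD_2)$. The inequalities of Markov and Doob give
$$1-P_v(\mathcal E_2)\le\frac{f}{vt_0}+\frac1{s_0}\Big(\frac f{D_2}+2\Big(\frac f{vD_2}\Big)^{1/2}\Big)\le\frac\gamma2,$$
provided that $c_\gamma$ is small.

We now use a change of measure as in [5]. The divergence of $P_v$ from $P_0$ equals $v^2E_vI_N/2$, and it does not increase when we pass to the indicator of $\mathcal E_2$. By Lemma 6,
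$$\frac{vf}{2D_2}\ge P_v(\mathcal E_2)\ln\frac1{P_0(\mathcal E_2)}-\ln2\ge\Big(1-\frac\gamma2\Big)\ln\frac\kappa\varepsilon-\ln2.$$
For small $\varepsilon$ the right-hand side is at least $(1-\gamma)\ln(1/\varepsilon)$. This proves (5.1).

(b) Put $\lambda=(1+\gamma)\ln(1/\varepsilon)$ and $u=a\lambda$, where $a$ is a large constant depending on $\gamma$. If $u>v_N$, the range of $\Delta$ is empty for a suitable $K_\gamma$, and we take $\sigma^*$. Otherwise take the strategy of Lemma 3, whose conditions hold for small $\varepsilon$.

For $|v|\ge u$, inequality (3.1) gives (5.2) with $(1+\gamma)^4$ in place of $1+\gamma$. This suffices, since $\gamma$ is arbitrary. It also gives $F\le K_\gamma/a\le r$ for large $a$.

Now let $0<v<u$; negative values are symmetric. We have $t_*=K_\gamma/(a^2\lambda)$ and $ut_*=K_\gamma/a$. For large $a$, therefore, $t_*\le t_0$ and $ut_*/D_2\le s_0/2$.

By Lemma 6 with $\varepsilon=0$, the event $\mathcal E_2$ is null for $\sigma^*$ under $P_0$, and hence under $P_v$. Thus $T^*<t_*$ requires that $S$ exceed $s_0$ while $I\le t_*/D_2$. For large $a$, (2.3) gives
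$$P_v(T^*<t_*)\le\exp\{-s_0^2D_2/(8t_*)\}\le e^{-\lambda}.$$
By (3.2), $F\le r+K_\gamma a\lambda e^{-\lambda}\le r+\varepsilon$ for small $\varepsilon$. So the strategy is $\varepsilon$-minimax. △

**Corollary.** *Let $N\to\infty$.*

(a) *If $0<\varepsilon_N\le1/N$ and $\ln(1/\varepsilon_N)=o(N^{1/2})$, then (1.4) holds for every fixed $0<|\Delta|\le2C$, and one sequence of invariant strategies attains it for all such $\Delta$. In particular, there are strategies with maximal losses at most $R_N+N^{-1/2}$ that attain (1.2) at every $\theta\in\Theta$ with $\Delta\ne0$.*

(b) *If $\bar L_N(\sigma_N,\Delta)\le(1+o(1))\,2D(\Delta)\ln N/|\Delta|$ for even one fixed $0<|\Delta|\le2C$, then*
$$\sup_\Theta L_N(\sigma_N,\theta)\ge R_N+N^{-1/2-o(1)}.$$

**Proof.** For (a), apply Theorem 2 with $\gamma$ tending to zero sufficiently slowly, and note that $\ln(N\Delta^2)\le\ln(1/\varepsilon_N)+O(1)$. The particular case is $\varepsilon_N=1/N$.

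If (b) failed, then for some $b>0$ the strategies would be $N^{-1-b}$-minimax along a subsequence. This contradicts (5.1) with $(1-\gamma)(1+b)>1$. △

For exactly minimax strategies the supremum over $m$ can be removed. The next theorem also proves, for large $N$, the threshold behavior observed numerically in [1]. The uniqueness argument follows the method of Blackwell [14] and Brown [15] for location problems.

**Theorem 3.** *For $N\ge N_0$ there are finite thresholds $b(n_1,n_2)$ such that every minimax strategy almost surely acts as follows. It applies both actions in the first two steps, in either order. Afterwards it applies action 1 if and only if $S>b(n_1,n_2)$.*

*Moreover, for some positive constants $c,K$, every minimax strategy satisfies*
$$cN^{1/2}\le L_N(\sigma,\theta)\le KN^{1/2}\qquad\text{for all $\theta\in\Theta$ with }|\Delta|\ge N^{-1/2}.\tag{5.3}$$

**Proof.** By (4.2), $\rho$ charges both half-lines. Hence $G_2-G_1$ is continuous and strictly increasing in $s$, with limits $\pm\infty$. For $n_1,n_2\ge1$ the convolutions in (2.8) are nondegenerate, so by induction $A(n_1,n_2,\cdot)$ has the same properties. Let $b(n_1,n_2)$ be its zero.

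Next, for $1\le n\le N-2$,
$$A(n,0,0)=A^+(n+1,0,0)-\Pi_2A^-(n,0,0),$$
and the subtracted term is positive. If $A(1,0,0)\ge0$, it would follow that $A(n,0,0)\ge0$ for all $1\le n<N$. This contradicts Lemma 5 for the sequence $1,\dots,1$. Thus $A(1,0,0)<0$, and similarly $A(0,1,0)>0$. By (2.9), $\sigma^*$ has the stated form. The order of the first two actions does not affect its losses.

Let $Z$ be the least value of $|A_n|$, $1\le n<N$, along the run of $\sigma^*$. It is almost surely positive, because $S_n$ has no atoms for $n\ge2$. Run any invariant strategy together with $\sigma^*$, giving $\sigma^*$ the same first action. The first disagreement adds at least $Z$ to the sum in (2.9). Consequently, as the Bayesian excess of the strategy over $r$ tends to zero, so does the probability of a disagreement. This holds under $v=0$ and, by absolute continuity, under $v\sim\rho$.

Now let $\sigma$ be any minimax strategy, and consider the strategies $\sigma_z$ from the proof of Lemma 1, with $m=0$ and $v\sim\rho$. Let $Y^*$ be the analog of $Y_z$ for $\sigma^*$. Put $e(z)=E(Y_z-Y^*)\ge0$, and let $p(z)$ be the probability that $\sigma_z$ disagrees with $\sigma^*$. By (2.6) and minimaxity,
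$$E\int\mathbf 1\{|z-\xi_1|\le a\}(Y_z-Y^*)\,dz\le0.$$
The function $g(x)=\Pr(|\xi_1|\ge|x|)^{1/2}$ is bounded and integrable, and the Cauchy–Schwarz inequality gives
$$\int_{-a}^ae(z)\,dz\le v_N\int\big(g(z-a)+g(z+a)\big)\,p(z)^{1/2}\,dz.\tag{5.4}$$

The right-hand side is bounded in $a$, so $e$ is integrable. By the stability property just proved, each set $\{z:p(z)>\alpha\}$, $\alpha>0$, then has finite measure. It follows that the right-hand side of (5.4) tends to zero as $a\to\infty$. Thus $e(z)=0$, and hence $p(z)=0$, for almost all $z$. The incomes have positive densities, so by Fubini's theorem $\sigma$ and $\sigma^*$ agree almost surely for every $\theta$.

In particular, the losses of $\sigma$ do not depend on $m$. The lower bound in (5.3) is (5.1) with $\varepsilon\to0$. The upper bound follows from $r\le H$, which is implied by (4.1) and (4.2). △

*Remark.* In the batch interpretation of [1], there are $N$ batches of $M$ items each. Suppose that the incomes of single items are Gaussian and their expectations differ by $\delta$. Then $\Delta=M^{1/2}\delta$, and the total losses are $M^{1/2}L_N$. By Theorem 3, for $N\ge N_0$ the minimax batch strategy loses at least $c(NM)^{1/2}$ whenever $(NM)^{-1/2}\le|\delta|\le2CM^{-1/2}$. The first two batches account for at most $2CM^{1/2}$ of this amount, so the effect is distinct from the initial-stage losses discussed in [1].

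## 6. CONCLUSION

For large horizons, the exactly minimax strategy has losses of the largest order even where the better action is easy to identify. A preliminary test removes this defect at a very small cost. The Lai–Robbins bound is compatible with maximal losses $R_N+N^{-1/2}$, and (1.4) gives the exact exchange rate for smaller excesses as long as $\ln(1/\varepsilon)=o(N^{1/2})$.

Three questions are not settled here. We have not evaluated the constant $c$ in (5.3). For $\varepsilon>0$, our lower bound concerns guarantees that are uniform in the common level $m$, and the exchange rate at a single prescribed $\theta$ may differ. Finally, Theorem 1 confines the worst-case prior to close distributions up to exponentially small tails, but it does not show that this prior has only two atoms.
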